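# Convergence and Divergence of Bivariate Spline Estimators in Spatial Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression of a real response on a random surface over a polygon, with the slope estimated by least squares in a space of bivariate splines. Guillas and Lai left open whether this estimator converges to the slope in $L^2$. We prove a dichotomy that holds for every injective covariance operator. Either the estimator is consistent for all slopes on all quasi-uniform triangulations, in which case the problem is only polynomially ill-posed, or it diverges for some slope along some quasi-uniform sequence. The second case occurs whenever the covariance function is infinitely differentiable on some part of the domain. For stationary surfaces with a monotone spectral density we find the necessary and sufficient condition. Matérn covariances satisfy it and separable covariances do not. For the squared exponential covariance the divergence is exponential, occurs along every quasi-uniform sequence, and affects analytic slopes.

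## 1 Introduction

Monitoring networks, satellites and medical scanners deliver an entire map at each observation. Functional data analysis regards such a map as one realization of a random surface [19]. The domain is often irregular, which makes splines over triangulations a natural representation.

Let $\mathcal D\subset\mathbf R^2$ be a polygonal domain, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathcal D)$. The functional linear model is

$$Y=\langle g,X\rangle+\varepsilon, \tag{1}$$

where $X$ is a centered random surface with $E\|X\|^2<\infty$, $\varepsilon$ is independent centered noise of finite variance, and $g$ is the unknown slope. We write $\Gamma$ for the covariance operator and $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle=E\langle f,X\rangle^2$. We always assume that $\Gamma$ is injective, which means that $g$ is identifiable.

Given independent copies $(X_i,Y_i)$ and a spline space $S_d^r(\triangle)$, Guillas and Lai [10] introduced

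$$\widehat g_{n,\triangle}=\arg\min_{v\in S_d^r(\triangle)}\sum_{i=1}^n\big(Y_i-\langle v,X_i\rangle\big)^2. \tag{2}$$

They showed that (2) converges to a spline $S_g$ when $\triangle$ is fixed, and that $\|S_g-g\|_\Gamma$ is small when $\triangle$ is fine. Their analysis needs no structure on $\Gamma$. They left open the convergence to $g$ in $L^2$, which is what one needs in order to interpret the estimated surface.

Rates in $L^2$ are known for principal component and penalized estimators [11, 24]. Such estimators can be consistent under minimal assumptions [13], and the theory now covers discretely observed data [23]. For least squares in a fixed basis, [1] and [4] obtain minimax rates by assuming a *link condition* between $\Gamma$ and the basis. A similar stability condition is assumed for spline estimators in instrumental regression, including severely ill-posed models [2].

In numerical analysis, (2) is known as regularization by projection. Natterer [16] gave a sufficient condition for convergence, and abstract equivalent conditions are collected in [14]. Seidman [22] constructed an operator and a basis for which the method diverges, and [9] gives such a construction in functional regression. These results do not tell us for which covariances splines work, or whether the usual assumptions are needed. We give three answers.

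First, we let $\Gamma$ be arbitrary. We show that if the method converges for all slopes on all quasi-uniform triangulations, then the eigenvalues of $\Gamma$ decay at most polynomially, and smooth slopes are recovered at a polynomial rate (Theorems 3.1 and 3.2). Thus no severely ill-posed problem is reliably regularized by the triangulation alone. The proof rests on a geometric fact: every spline is close to a spline on a slightly coarser triangulation, provided that this triangulation may depend on the spline.

Second, for stationary surfaces with a monotone spectral density, we prove that an isotropic link condition with a doubling weight is necessary as well as sufficient (Theorem 4.1).

Third, for exponentially decaying spectral densities, we prove exponential divergence along every quasi-uniform sequence, for smooth slopes (Theorem 5.1). This is a relative of the Runge phenomenon for Gaussian interpolation [17]. Its proof uses the conflict between fast convergence and stability identified in [18].

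Section 2 collects facts on splines and reduces the statistical question to one about projections. Sections 3, 4 and 5 contain the three results in turn. Section 6 applies them to common covariance models.

## 2 Preliminary on Bivariate Splines and Least Squares

Let $\mathcal D$ be a closed polygonal domain with Lipschitz boundary. For a triangulation $\triangle$ of $\mathcal D$, let $|\triangle|$ be the length of its longest edge. Let $\mathcal T_\beta$ be the set of $\beta$-quasi-uniform triangulations, for which $|\triangle|$ is at most $\beta$ times the smallest inradius. Fix $r\ge0$ and $d\ge3r+2$. Let $V=V(\triangle)=S_d^r(\triangle)$ be the space of $C^r$ piecewise polynomials of degree $d$, and let $\Pi$ be the $L^2$ projection onto $V$.

Functions on $\mathcal D$ are extended by zero, $\widehat f$ is the unitary Fourier transform, and $\mathbb B(x,s)$ is a disc. Positive constants $c,C$ may depend on $\mathcal D,d,\beta$ and $\Gamma$, but not on the triangulation. Part (i) of the following theorem is in [15], and part (ii) is due to Davydov and Schumaker [6].

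**Theorem 2.1** *Let $\triangle\in\mathcal T_\beta$ and $h=|\triangle|$.*

*(i) $\|f-\Pi f\|\le Ch^\nu|f|_{H^\nu(\mathcal D)}$ for integers $1\le\nu\le d+1$, and $\|\nabla v\|\le Ch^{-1}\|v\|$ for $v\in V$.*

*(ii) There are a constant $K$, a basis $\{B_i\}$ of $V$ and points $x_i\in\mathcal D$, at most $\binom{d+2}{2}$ in each triangle, such that $|B_i|\le K$ and $B_i$ vanishes outside $\mathbb B(x_i,Kh)$. If $v=\sum c_i(v)B_i$, then $|c_i(v)|\le K\max_t|v|$ for a triangle $t\ni x_i$.*

Part (ii) lets us cut a spline. For $U\subset\mathbf R^2$ put $v_U=\sum_{x_i\in U}c_i(v)B_i$, and let $U^+$ be the $Kh$-neighborhood of $U$. After enlarging $K$,

$$\operatorname{supp}v_U\subset U^+,\qquad \|v_U\|\le K\|v\|_{L^2(U^+)}. \tag{3}$$

Apply this to $v=1$ and $U=\mathbb B(x,Nh)$, with $U^+\subset\mathcal D$. The result is bounded by $C$ and equals $1$ on $\mathbb B(x,(N-K)h)$. Its integral is therefore at least $h^2$ for a large fixed $N$. Hence, for a constant $K_1$ and every disc $\mathbb B(x,K_1h)\subset\mathcal D$, there is $b_x\in V$ with

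$$\operatorname{supp}b_x\subset\mathbb B(x,K_1h),\qquad\int b_x=1,\qquad\|b_x\|\le C/h. \tag{4}$$

We also use the classical Chebyshev bound. If $\Sigma$ is a fixed bounded set with nonempty interior and $p$ is a polynomial of degree at most $k$, where $k\ge1$, then

$$|p(y)|\le\big(C(1+|y|)\big)^k\|p\|_{L^2(\Sigma)}. \tag{5}$$

**Lemma 2.1** *Let $\triangle\in\mathcal T_\beta$ and $v\in V$. Let $T$ be a translation, or a homothety with ratio in $[1,2]$, that moves each point of $\operatorname{supp}v$ by at most $\theta|\triangle|$, where $\theta\le1$. Then $\|v\circ T^{-1}-v\|^2_{L^2(\mathbf R^2)}\le C\theta\|v\|^2$.*

**Proof.** Let $p$ be the piece of $v$ on a triangle $t$ of its support. The symmetric difference of $t$ and $Tt$ has area at most $C\theta|\triangle|^2$. On $t\cap Tt$, Markov's inequality gives $|p\circ T^{-1}-p|\le C\theta\max_t|p|$. Also $|\triangle|^2\max_t|p|^2\le C\|p\|^2_{L^2(t)}$. The sets $t\cup Tt$ have bounded overlap, so we may sum over $t$. ∎

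Let $P=P_\triangle$ be the projection onto $V$ that is orthogonal for $\|\cdot\|_\Gamma$. Then $Pg$ is the spline $S_g$ of [10]. By the law of large numbers it is the almost sure limit of (2) for fixed $\triangle$. Define

$$\Lambda(\triangle)=\sup_{\|f\|=1}\|Pf\|,\qquad a(\triangle)=\min_{v\in V,\ \|v\|=1}\|v\|_\Gamma^2,\qquad\omega(h)=\inf_{\|f\|=1,\ \|\nabla f\|\le1/h}\|f\|_\Gamma^2 .$$

The nondecreasing function $\omega$ measures ill-posedness without reference to splines. It is positive by Rellich's theorem and the injectivity of $\Gamma$. Theorem 2.1(i) and $\|Pf\|_\Gamma\le\|f\|_\Gamma$ give

$$a(\triangle)\ge\omega(c|\triangle|),\qquad\Lambda(\triangle)^2\le\|\Gamma\|/a(\triangle). \tag{6}$$

We call $\Gamma$ **stable** if $\sup_{\triangle\in\mathcal T_\beta}\Lambda(\triangle)<\infty$ for every $\beta$. We say that least squares **breaks down** for $g$ along a sequence $(\triangle_j)$ if

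$$\sum_j\|P_{\triangle_j}g-g\|^{-1}<\infty .$$

Both notions depend on the law of $X$ only through $\Gamma$. For finite-sample statements we use the *Gaussian model*, in which $X$ is Gaussian and $\varepsilon\sim N(0,\sigma^2)$.

**Lemma 2.2** *In the Gaussian model, let $m=\dim V$. If $n\ge m+2$, then*

$$E\|\widehat g_{n,\triangle}-g\|^2\le(1+\Lambda(\triangle))^2\|g-\Pi g\|^2+\frac{(\sigma^2+\|g\|_\Gamma^2)\,m}{a(\triangle)(n-m-1)}. \tag{7}$$

*If $n\ge m$ and $t>0$, then $\Pr(\|\widehat g_{n,\triangle}-g\|\le t)\le2t/\|Pg-g\|$.*

**Proof.** The residual $Y-\langle Pg,X\rangle$ is normal, independent of $\Pi X$, and has variance at most $\sigma^2+\|g\|_\Gamma^2$. So, given the $\Pi X_i$, the estimator is Gaussian with mean $Pg$. The formula for the mean of an inverse Wishart matrix gives the second term of (7). The identity $g-Pg=(I-P)(g-\Pi g)$ gives the first.

The component of $\widehat g_{n,\triangle}-g$ along $Pg-g$ is conditionally normal with mean $b=\|Pg-g\|$. If $b\ge2t$, its density on $[-t,t]$ is at most $2/(b\sqrt{2\pi e})$, whatever the variance. If $b<2t$, the claimed bound is trivial. ∎

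When least squares breaks down, a union bound now gives a constant $C_g$ such that

$$\Pr\Big(\inf_{j:\ \dim V(\triangle_j)\le n}\|\widehat g_{n,\triangle_j}-g\|\le t\Big)\le C_g\,t\qquad\text{for all }n\text{ and }t>0. \tag{8}$$

Thus **no rule for choosing among the $\triangle_j$ is consistent**, even one that uses the data and knows $g$. We shall produce such slopes at random.

**Lemma 2.3** *Let $g=\sum\zeta_if_i$, where $\sum\|f_i\|^2<\infty$ and the $\zeta_i$ are independent $N(0,1)$. If $f=\sum c_if_i$ with $\sum c_i^2\le1$, then $\Pr(\|Pg-g\|\le t)\le t/\|Pf-f\|$.*

**Proof.** The component of $Pg-g$ along $Pf-f$ is centered normal. By the Cauchy–Schwarz inequality its standard deviation is at least $\|Pf-f\|$. ∎

## 3 Approximation of the Slope under an Arbitrary Covariance

In this section we show that stability forces $\omega$ to be doubling. We start by observing that a lower bound for $\Gamma$ on a spline space spreads to all nearby functions.

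**Lemma 3.1** *If $\Lambda(\triangle)\le M$ and $\|f-\Pi f\|\le\|f\|/(2M+2)$, then $\|f\|_\Gamma^2\ge a(\triangle)\|f\|^2/4$.*

**Proof.** We have $\|f-Pf\|\le(1+M)\|f-\Pi f\|\le\|f\|/2$. Hence $\|f\|_\Gamma^2\ge\|Pf\|_\Gamma^2\ge a(\triangle)\|f\|^2/4$. ∎

We shall apply this lemma repeatedly. For that we need a family of triangulations that can be cut and glued with no loss of quality. The construction follows Delaunay meshing [3, 21], including Ruppert's concentric points at the corners.

Fix an integer $J\ge2$ such that, for small $h$, a boundary point at distance at least $Jh$ from all corners is at distance more than $2h$ from every side not containing it. Put

$$\mathcal C_h=\{x\in\partial\mathcal D:\ |x-z|\in\{0,h,\dots,Jh\}\text{ for some corner }z\},$$

$$\mathcal E_h=\{x\in\partial\mathcal D:\ \operatorname{dist}(x,\text{corners})\ge Jh\}\cup\{x\in\mathcal D:\ \operatorname{dist}(x,\partial\mathcal D)\ge2h\}.$$

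We call $Z$ an *$h$-net* if

- (N1) $\mathcal C_h\subset Z\subset\mathcal C_h\cup\mathcal E_h$;
- (N2) each point of $Z\setminus\mathcal C_h$ is at distance at least $h$ from all other points of $Z$;
- (N3) each point of $\mathcal E_h$ is at distance less than $h$ from $Z$.

A set satisfying (N1) and (N2) can be *completed* to an $h$-net by adding, one at a time, points that violate (N3).

Take the Delaunay subdivision of an $h$-net $Z$, and split each cell by the diagonals from its lexicographically first vertex. This rule commutes with translations and with homotheties of positive ratio. Let $\triangle(Z)$ be the set of resulting triangles that lie in $\mathcal D$.

**Lemma 3.2** *There is $\beta_0=\beta_0(\mathcal D)$ such that, for small $h$ and every $h$-net $Z$, we have $\triangle(Z)\in\mathcal T_{\beta_0}$. All its circumradii are less than $3h$, and $ch\le|\triangle(Z)|\le6h$.*

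**Proof.** The points of $Z$ divide $\partial\mathcal D$ into segments. Each is shorter than $2h$, since otherwise its midpoint would violate (N3). It follows that every point of $\mathcal D$ is at distance less than $3h$ from $Z$.

The closed disc having such a segment as diameter contains no point of $Z$ other than the endpoints. Indeed, interior points of $Z$ are too far from the boundary. Away from the corners, other sides are excluded by the choice of $J$. Near a corner $z$, the disc meets the circles $|x-z|=jh$ only at the two endpoints. So every boundary segment is a Delaunay edge, and $\triangle(Z)$ triangulates $\mathcal D$.

Suppose that the circumcenter of some $t\in\triangle(Z)$ lies outside $\mathcal D$. The segment joining it to a generic interior point of $t$ crosses a boundary segment $e$. The open circumdisc contains no point of $Z$, so $e$ contains a full chord separating $t$ from the center. Then $t$ lies in the smaller cap, hence in the closed disc with diameter $e$. This is impossible, because that disc contains only two points of $Z$.

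Thus all circumcenters lie in $\mathcal D$, and all circumradii are less than $3h$. All edges have length at least $ch$, so the inradii are bounded below by a multiple of $h$. ∎

The next lemma is the main step. We discard the spline along thin corridors, chosen by a shifting argument as in [12], and dilate each remaining piece about its own center.

**Lemma 3.3** *For every $\eta>0$ there are $\delta,h_0>0$ with the following property. If $h\le h_0$, $Z$ is an $h$-net and $v\in V(\triangle(Z))$, then there are a $(1+\delta)h$-net $Z'$ and $v'\in V(\triangle(Z'))$ with $\|v-v'\|\le\eta\|v\|$.*

**Proof.** *Cutting.* Put $s=2J+1$ and $b=s+9+6K$. Tile the plane by closed squares $Q$ of side $Lh$. Let $Q_j$ be the set of points of $Q$ at distance at least $jh$ from $\partial Q$. Averaging over translations, we find a tiling for which the integral of $v^2$ outside $\bigcup_QQ_{2b}$ is at most $(8b/L)\|v\|^2$.

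Let $w_Q=v_{Q_b}$. By (3), $w_Q$ is supported in $Q_{s+9}$ and $\sum\|w_Q\|^2\le K^2\|v\|^2$. Applying (3) to the complement of $\bigcup Q_b$, we can fix $L=L(\eta)$ so that

$$\Big\|v-\sum_Qw_Q\Big\|\le K\sqrt{8b/L}\,\|v\|\le\frac\eta2\|v\|. \tag{9}$$

*Dilating.* For small $h$, a square $Q$ that meets $\mathcal D$ meets no side, one side, or two adjacent sides. In these three cases let $z_Q$ be, respectively, any point of $Q$, a point of that side in $Q$, or the common corner. Inside $Q$, the domain coincides with a cone with vertex $z_Q$, and no corner other than $z_Q$ can lie in $Q$. Moreover $|x-z_Q|\le CLh$ on $Q$.

Let $T=T_Q$ be the homothety with center $z_Q$ and ratio $1+\delta$, and put $h'=(1+\delta)h$. Choose $\delta<1$ so small that $T$ moves points of $Q$ by at most $\theta h$, where $\theta\le1$ is a small number fixed below. For $x\in Q_s$, the discs $\mathbb B(x,Jh)$ and $\mathbb B(Tx,Jh')$ lie inside $Q$. Since $T$ preserves the cone, for these $x$ we have

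$$x\in\mathcal D\iff Tx\in\mathcal D,\qquad x\in\mathcal C_h\iff Tx\in\mathcal C_{h'},\qquad x\in\mathcal E_h\iff Tx\in\mathcal E_{h'}. \tag{10}$$

*Gluing.* Consider the set

$$\mathcal C_{h'}\cup\bigcup_QT_Q(Z\cap Q_{s+1}).$$

It satisfies (N1) at scale $h'$ by (10). It also satisfies (N2). Distances within one square are multiplied by $1+\delta$, and images from different squares are at least $2sh$ apart. Finally, by (10), a point of $\mathcal C_{h'}$ within $h'$ of $T(Q_{s+1})$ is the image of a point of $\mathcal C_h\subset Z$, so (N2) for $Z$ applies to it.

Complete this set to an $h'$-net $Z'$. By (10) and (N3) for $Z$, no point is added in $T(Q_{s+2})$. Hence

$$Z'\cap T(Q_{s+2})=T(Z\cap Q_{s+2}).$$

A triangle of $\triangle(Z)$ meeting $Q_{s+8}$ has its closed circumdisc in $Q_{s+2}$. Its image is therefore a triangle of $\triangle(Z')$, and these images cover $\mathcal D\cap T(Q_{s+8})$. Since $w_Q$ is supported in $Q_{s+9}$, it follows that $w_Q\circ T_Q^{-1}\in V(\triangle(Z'))$.

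Let $v'=\sum_Qw_Q\circ T_Q^{-1}$. Each difference $w_Q\circ T_Q^{-1}-w_Q$ is supported in $Q$. So Lemma 2.1 gives $\|v'-\sum w_Q\|^2\le C\theta K^2\|v\|^2$. Fix $\theta$ so that this is at most $\eta^2\|v\|^2/4$, and combine with (9). ∎

Now suppose that $\Gamma$ is stable. By Theorem 2.1(i), Lemma 3.1 applies to every $f$ with $\|\nabla f\|\le c\|f\|/|\triangle|$. Together with (6), this gives

$$\omega(c|\triangle|)\le a(\triangle)\le4\,\omega(C|\triangle|),\qquad\triangle\in\mathcal T_\beta. \tag{11}$$

Let $A(h)$ be the infimum of $a(\triangle(Z))$ over all $h$-nets. Then $\omega(c_1h)\le A(h)\le4\omega(C_1h)$ for some constants $c_1,C_1$.

Let $M$ bound $\Lambda$ on $\mathcal T_{\beta_0}$, and use Lemma 3.3 with $\eta=1/(2M+2)$. For each $v\in V(\triangle(Z))$, we may apply Lemma 3.1 with $f=v$ on the corresponding $\triangle(Z')$. We obtain

$$A((1+\delta)h)\le4A(h),\qquad h\le h_0 .$$

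Choose an integer $N$ with $c_1(1+\delta)^N\ge2C_1$. For small $h$,

$$\omega(2C_1h)\le A((1+\delta)^Nh)\le4^NA(h)\le4^{N+1}\omega(C_1h).$$

Away from $h=0$, the function $\omega$ lies between two positive constants. This proves the following theorem.

**Theorem 3.1** *If $\Gamma$ is stable, then $\omega(2h)\le C\omega(h)$ for all $h>0$, and $a(\triangle)\asymp\omega(|\triangle|)$ on each $\mathcal T_\beta$. In particular, there is $\alpha>0$ such that $\omega(h)\ge ch^\alpha$ for $h\le1$.*

This restricts the covariance in two ways. Products of sines on a square in $\mathcal D$ span a $k$-dimensional space on which $\|\nabla f\|\le C\sqrt k\|f\|$. By the min-max principle, the $k$th eigenvalue of $\Gamma$ is then at least $ck^{-\alpha/2}$.

Next, suppose that the covariance function is $C^\infty$ on $U\times U$ for a nonempty open set $U\subset\mathcal D$. Take $0\ne\chi\in C_c^\infty(U)$. Integration by parts gives $\|\chi\cos(x_1/h)\|_\Gamma=O(h^N)$ for every $N$, which contradicts $\omega(h)\ge ch^\alpha$.

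If $\Gamma$ is not stable, there are $\beta$, triangulations $\triangle_j\in\mathcal T_\beta$ and unit vectors $f_j$ with $\|P_{\triangle_j}f_j-f_j\|\ge8^j$. By (6), $|\triangle_j|\to0$. Put $g=\sum2^{-j}\zeta_jf_j$. Lemma 2.3 and the Borel–Cantelli lemma show that, almost surely, $\|P_{\triangle_j}g-g\|$ is positive for all $j$ and exceeds $2^j$ for large $j$.

Combining these facts with (7) and $m\le C|\triangle|^{-2}$, we arrive at our main result.

**Theorem 3.2** *For every injective covariance operator $\Gamma$, exactly one of the following holds.*

*(A) $\Gamma$ is stable. Then there is $\alpha>0$ such that its eigenvalues satisfy $\lambda_k\ge ck^{-\alpha/2}$. In the Gaussian model, $E\|\widehat g_{n,\triangle_n}-g\|^2\to0$ for every $g\in L^2(\mathcal D)$ whenever $\triangle_n\in\mathcal T_\beta$, $|\triangle_n|\to0$ and $n|\triangle_n|^{\alpha+2}\to\infty$. If $g\in H^\nu(\mathcal D)$ for an integer $1\le\nu\le d+1$, and $|\triangle_n|\asymp n^{-1/(2\nu+\alpha+2)}$, the risk is $O(n^{-2\nu/(2\nu+\alpha+2)})$.*

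*(B) Least squares breaks down for some $g\in L^2(\mathcal D)$ along some quasi-uniform sequence with $|\triangle_j|\to0$. In the Gaussian model, (8) holds.*

*In particular, (B) holds if the eigenvalues have no polynomial lower bound, or if the covariance function is $C^\infty$ on $U\times U$ for some nonempty open $U\subset\mathcal D$.*

## 4 Approximation of the Slope for Stationary Surfaces

In this section we decide between (A) and (B) when

$$\|f\|_\Gamma^2\asymp\int_{\mathbf R^2}F(\xi)|\widehat f(\xi)|^2d\xi,\qquad f\in L^2(\mathcal D). \tag{12}$$

Here $F\not\equiv0$ is continuous and integrable, and is a nonincreasing function of each of $|\xi_1|$ and $|\xi_2|$. This covers a stationary surface with spectral density $F$. Stability is unchanged by linear changes of coordinates, so monotonicity in any one coordinate system is enough.

We begin with a sampling inequality. Inequalities of this kind for point values are given in [20]. We track the dependence on $k$ for use in Section 5.

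**Lemma 4.1** *Let $\triangle\in\mathcal T_\beta$, $h=|\triangle|$, and let $k$ be an integer with $1\le k\le c/h$. For $w\in L^2(\mathbf R^2)$,*

$$\|w\|\le C^k\Big(\|\Pi w\|+\big\|\min(1,h|\xi|)^k\,\widehat w\big\|_{L^2(\mathbf R^2)}\Big),$$

*where $c$ and $C$ do not depend on $k$.*

**Proof.** Let $S\subset\mathcal D$ be an axis-parallel square of half-side $\ell=Lkh$, with $L$ to be fixed. Let $p\neq0$ be a polynomial of degree less than $k$ in each variable. We first find a spline $b_x$ as in (4), supported in $S$, with

$$\max_S|p|\le C^k|\langle p,b_x\rangle|. \tag{13}$$

Rescale $S$ to $[-1,1]^2$. Put $\varpi(y)=(1-y_1^2)(1-y_2^2)$ and $H=p\varpi^k$, and let $y^*$ maximize $|H|$ on the square. Chebyshev's bound gives $\max_S|p|\le16^k\max_{[-1/2,1/2]^2}|p|$, and $\varpi\ge1/2$ on the smaller square. So $|H(y^*)|\ge32^{-k}\max_S|p|$. Consequently

$$\varpi(y^*)\ge1/32,\qquad|p(y^*)|\ge32^{-k}\max_S|p|.$$

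On a disc of radius $c/k$ about $y^*$ we have $\varpi^k\asymp\varpi(y^*)^k$. Bernstein's inequality gives $|\nabla H|\le Ck|H(y^*)|$ on this disc, and hence $|\nabla p|\le Ck|p(y^*)|$.

Let $x$ be the point corresponding to $y^*$. In the original scale, $|\nabla p|\le C|p(x)|/(Lh)$ on $\mathbb B(x,cLh)\subset S$. For a large fixed $L$, (4) yields $|\langle p,b_x\rangle-p(x)|\le|p(x)|/2$. This proves (13).

The part of $w$ with frequencies above $1/h$ is controlled by the last term of the lemma. We may therefore assume that $\widehat w$ is supported in $\mathbb B(0,1/h)$.

Cover $\mathcal D$ by grid squares of side $\ell$. If $kh\le c$, the cone condition places each of them inside a fixed concentric dilate $S^*$ of some square $S\subset\mathcal D$ as above. The squares $S^*$ have bounded overlap. Let $p$ be the $L^2(S^*)$ projection of $w$ onto polynomials of degree less than $k$ in each variable. Taylor's formula in each variable and $k!\ge(k/e)^k$ give

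$$\|w-p\|_{L^2(S^*)}\le(Ch)^k\big(\|\partial_1^kw\|_{L^2(S^*)}+\|\partial_2^kw\|_{L^2(S^*)}\big).$$

Since $\langle w,b_x\rangle=\langle\Pi w,b_x\rangle$, (4), (5) and (13) give

$$\|p\|_{L^2(S^*)}\le C^k(\ell/h)\big(\|\Pi w\|_{L^2(S)}+\|w-p\|_{L^2(S)}\big).$$

Summing squares over the cover completes the proof. ∎

Suppose that $\|f\|_\Gamma^2\le C\int\varphi(|\xi|)|\widehat f|^2$ for a bounded function $\varphi$, and let $z\in L^2(\mathcal D)$. By the Riesz representation theorem, $\Gamma z$ is the restriction to $\mathcal D$ of a function $w$ with $\widehat w=\sqrt\varphi\,\psi$ and $\|\psi\|_{L^2(\mathbf R^2)}\le C\|z\|_\Gamma$. Lemma 4.1 then gives

$$\|\Gamma z\|\le C^k\big(\|\Pi\Gamma z\|+\Phi_k(h)\|z\|_\Gamma\big),\qquad\Phi_k(h)=\sup_{t\ge0}\min(1,ht)^k\sqrt{\varphi(t)}. \tag{14}$$

In the other direction, average Lemma 2.1 over translations of length at most $\theta h$, with $\theta$ small, and apply Plancherel's theorem. This shows that every spline has at least half of its energy in $|\xi|\le C/h$. So if $\|f\|_\Gamma^2\ge c\int\varphi(|\xi|)|\widehat f|^2$ with $\varphi$ nonincreasing, then

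$$a(\triangle)\ge c\,\varphi(C/|\triangle|). \tag{15}$$

**Theorem 4.1** *Under (12), the following are equivalent.*

*(a) $\Gamma$ is stable.*

*(b) $\displaystyle\int_{-1}^1\big(F(t,s)+F(s,t)\big)\,ds\le C\,F(2t,2t)$ for all $t\ge0$.*

*(c) $\|f\|_\Gamma^2\asymp\int\varphi(|\xi|)|\widehat f(\xi)|^2d\xi$ for a positive nonincreasing $\varphi$ on $[0,\infty)$ with $\varphi(t)\le C\varphi(2t)$.*

**Proof.** *(c) implies (a).* This is the classical argument of [16]; see also [14]. By doubling and (15), there is a fixed $k$ with $\Phi_k(h)^2\le C\varphi(1/h)\le Ca(\triangle)$. By (6) we may assume $h\le c/k$.

For $v\in V$ we have $\|v\|_\Gamma^2=\langle v,\Pi\Gamma v\rangle$, so $\|v\|_\Gamma\le a(\triangle)^{-1/2}\|\Pi\Gamma v\|$. Hence (14) gives $\|\Gamma v\|\le C\|\Pi\Gamma v\|$. Choosing $v$ with $\Pi\Gamma v=Pg$, we find

$$\|Pg\|^2=\langle Pg,\Gamma v\rangle=\langle g,\Gamma v\rangle\le C\|g\|\,\|Pg\|.$$

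In the rest of the proof we put $\varphi(t)=F(t,t)$, so that

$$\varphi(|\xi|)\le F(\xi)\le\varphi\big(\min(|\xi_1|,|\xi_2|)\big).$$

*(b) implies (c).* By (b) and monotonicity, $\varphi$ is positive and doubling, and the integral of $F$ over the unit square centered at $\xi$ is at most $C\varphi(|\xi|)$. Take a real $\chi_0\in C_c^\infty(\mathbf R^2)$ equal to $1$ on $\mathcal D$. From $f=\chi_0f$ we get $|\widehat f|^2\le C|\widehat\chi_0|*|\widehat f|^2$. Doubling and the rapid decay of $\widehat\chi_0$ give $F*|\widehat\chi_0|\le C\varphi(|\cdot|)$. Hence $\int F|\widehat f|^2\le C\int\varphi(|\xi|)|\widehat f|^2$. The reverse inequality is immediate.

*(a) implies (b).* We allow complex scalars. Translate the domain so that $\mathbb B(0,3\rho)\subset\mathcal D$ for some $\rho\le1/2$. Fix a nonzero smooth $\chi\ge0$ supported in $\mathbb B(0,\rho)$. For $t\ge1$ and every $N$,

$$\|\chi e^{i\xi\cdot x}\|_\Gamma^2\le C\varphi(t)+C_Nt^{-N}\qquad\text{if }|\xi_1|,|\xi_2|\ge2t. \tag{16}$$

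Taking $\xi=(2t,2t)$ and a real or imaginary part, we get $\omega(c/t)\le C\varphi(t)+C_Nt^{-N}$. By Theorem 3.1 the last term can be absorbed for large $t$. On the other hand, (11) and (15) give $\varphi(t)\le C\omega(C/t)$. Therefore $\varphi(t)\asymp\omega(1/t)$ for large $t$, and $\varphi$ is positive and doubling.

By symmetry, it remains to prove $\int_{-1}^1F(t,s)\,ds\le C\varphi(t)$ for large $t$. We use a spline that has one frequency on the axis and all its other frequencies off both axes.

Let $I_t=[t-1,t]\times[-1,1]$, and define

$$\mu=\int_{I_t}F\ \ge\int_{-1}^1F(t,s)\,ds,\qquad u(x)=\frac1\mu\int_{I_t}e^{i\xi\cdot x}F(\xi)\,d\xi.$$

Then $u=e^{itx_1}u_0$, where $|u_0|\le1$, $|\nabla u_0|\le2$, and $\operatorname{Re}u_0\ge1/2$ on $\operatorname{supp}\chi$. By the Cauchy–Schwarz inequality,

$$|\langle z,u\rangle|\le C\mu^{-1/2}\|z\|_\Gamma,\qquad z\in L^2(\mathcal D). \tag{17}$$

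Let $\mathcal L$ be $\mathbf Z^2$ rotated through an angle with irrational tangent, so that no nonzero lattice point lies on an axis. Put $h=\kappa/t$, where $\kappa$ is a large constant to be fixed. Complete $\mathcal C_h\cup(h\mathcal L\cap\mathbb B(0,2\rho))$ to an $h$-net. For large $t$, the resulting $\triangle\in\mathcal T_{\beta_0}$ agrees on $\mathbb B(0,3\rho/2)$ with the periodic triangulation of $h\mathcal L$. Translation by $(\pi/t,0)$ changes the sign of $u$, up to an error $O(1/t)$. So Lemma 2.1 gives

$$\|\Pi u\|\le C(\kappa^{-1/2}+t^{-1}). \tag{18}$$

By (4), there is a compactly supported spline $B$ on the periodic triangulation of $\mathcal L$ with nonzero integral. Outside a countable set of values of $\kappa$, two things hold: $\int B(y)e^{-i\kappa y_1}dy\ne0$, and no point $(\kappa,0)+k$ with $0\ne k\in2\pi\mathcal L$ lies on an axis. Take such a $\kappa$, and normalize $B$ so that this integral equals $1$. Expanding a periodic function in its Fourier series, we have

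$$W(y):=\sum_{\lambda\in\mathcal L}e^{i\kappa\lambda_1}B(y-\lambda)=e^{i\kappa y_1}\Big(1+\sum_{0\ne k\in2\pi\mathcal L}c_ke^{ik\cdot y}\Big),\qquad\sum|c_k|^2<\infty.$$

The spline $v(x)=\sum_\lambda\chi(h\lambda)e^{i\kappa\lambda_1}B(x/h-\lambda)$ belongs to $V$ and differs from $\chi(x)W(x/h)$ by $O(h)$. Write $v=f_0+f_1+f_2$, where $f_0=\chi e^{itx_1}$ and $f_1$ collects the terms of $\chi W(\cdot/h)$ with $0<|k|\le N$.

By (16) and doubling, $\|f_1\|_\Gamma^2\le C_{\kappa,N}\,\varphi(t)$. Also, $\limsup_{t\to\infty}\|f_2\|$ tends to $0$ as $N\to\infty$. Let $M$ bound $\Lambda$ on $\mathcal T_{\beta_0}$. Pairing the identity $(I-P)v=0$ with $u$ and using (17), we get

$$\tfrac12\int\chi\le|\langle f_0,u\rangle|\le M\|\chi\|\,\|\Pi u\|+C\mu^{-1/2}\|f_1\|_\Gamma+(1+M)\|f_2\|\,\|u\|.$$

Using (18), fix $\kappa$ and then $N$ so that the first and third terms are each at most $\frac16\int\chi$ for large $t$. The second term is then at least $\frac16\int\chi$, which means $\mu\le C\varphi(t)$. ∎

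## 5 Approximation of the Slope for Supersmooth Surfaces

In Theorem 3.2(B), the triangulations are specially chosen and the slope may be rough. We now remove both qualifications when, for some $\gamma,b_1,b_2>0$,

$$c\int e^{-b_1|\xi|^\gamma}|\widehat f|^2d\xi\le\|f\|_\Gamma^2\le C\int e^{-b_2|\xi|^\gamma}|\widehat f|^2d\xi. \tag{19}$$

Throughout this section $\gamma_*=\min(\gamma,1)$, $\triangle\in\mathcal T_\beta$ and $h=|\triangle|$. We first construct a band-limited function that concentrates at a corner and is almost orthogonal to all splines.

**Lemma 5.1** *Let $0<\kappa\le1$. For every integer $1\le q\le c/h$ there is a real $u\in L^2(\mathbf R^2)$ with $\operatorname{supp}\widehat u\subset\mathbb B(0,\kappa/h)$ and*

$$\|u\|=1,\qquad\|\Pi u\|\le2^{-q},\qquad\|u\|_{L^2(\mathbf R^2)}\le C_\kappa^q.$$

**Proof.** Put the origin at a vertex of the convex hull of $\mathcal D$, and rotate so that $x_1\ge c|x|$ on $\mathcal D$. We work in the variable $y=x/(qh)$. The rescaled domain $\mathcal D'$ contains a fixed sector $\Sigma$ with apex $0$ and radius $1$, and the mesh size is $1/q$.

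At most $Cq^2$ basis splines have their point $x_i$ in $U=\mathbb B(0,1+K)$. Fix an integer $N\ge2$ so that this number is less than $(Nq)^2/2$. Put $\vartheta=\kappa/(8N)$. For $\tau\ge1$ consider the window of Kaiser–Bessel type

$$G(y)=\operatorname{sinc}\Big(\sqrt{\tau y_1+\vartheta^2y_1^2}\Big)\operatorname{sinc}(\vartheta y_2),\qquad\operatorname{sinc}z=\frac{\sin z}z.$$

It is entire, of exponential type $\vartheta$ in each variable, and real on $\mathbf R^2$. Directly from the formula,

$$G\ge\tfrac12\text{ on }\Sigma/\tau,\qquad|G(y)|\le(c\tau|y|)^{-1/2}\text{ on }\mathcal D',\qquad|G(y)|\le\frac{C_{\tau,\kappa}}{1+|y|}\text{ on }\mathbf R^2.$$

By counting dimensions, there is a polynomial $p$ of degree at most $Nq$, with $\|p\|_{L^2(\Sigma/\tau)}=1$, such that $u=pG^{4Nq}$ is orthogonal to all those basis splines. We have $\|u\|_{L^2(\mathcal D')}\ge2^{-4Nq}$.

By (5), $|p(y)|\le\tau(C(1+\tau|y|))^{Nq}$. Thus $|u(y)|\le\tau(C/(\tau|y|))^{Nq}$ for $y\in\mathcal D'$ with $|y|\ge1$. For any spline $v$ we have $\langle u,v\rangle=\langle u,v_{U^c}\rangle$, and $v_{U^c}$ vanishes on the unit disc. Hence, by (3),

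$$\|\Pi u\|_{L^2(\mathcal D')}\le K\|u\|_{L^2(\mathcal D'\setminus\mathbb B(0,1))}\le(C/\sqrt\tau)^{Nq}.$$

For a large fixed $\tau$, this is at most $2^{-q}\|u\|_{L^2(\mathcal D')}$.

On the whole plane, $|u(y)|\le C_\kappa^q(1+|y|)^{-3Nq}$. Finally, $u$ has type $\kappa q/2$ in each variable, so the Paley–Wiener theorem places its spectrum in $\mathbb B(0,\kappa q)$. It remains to return to the variable $x$ and normalize. ∎

Next we show that the least squares residual has almost no energy in this band.

**Lemma 5.2** *Under (19), there are $\kappa\in(0,1]$ and $c_2>0$ such that, for small $h$ and every $f\in L^2(\mathcal D)$, the residual $z=f-Pf$ satisfies*

$$\|\widehat z\|_{L^2(\mathbb B(0,\kappa/h))}\le\exp(-c_2h^{-\gamma_*})\,(\|f\|+\|z\|).$$

**Proof.** We have $\Pi\Gamma z=0$ and $\|z\|_\Gamma^2=\langle f,\Gamma z\rangle$. Let $1\le k\le c/h$ and $R=k^{1/\gamma}$. For $\varphi(t)=e^{-b_2t^\gamma}$ we have $\Phi_k(h)\le(ChR)^k$. So (14) gives $\|z\|_\Gamma\le(ChR)^k\|f\|$. The lower bound in (19) then yields

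$$\|\widehat z\|_{L^2(\mathbb B(0,R))}\le(C_0hR)^k\|f\|. \tag{20}$$

If $\gamma\le1$, take $k=\lceil(\kappa/h)^\gamma\rceil$. For small $h$ we have $\kappa\le hR\le2\kappa$ and $k\le2\kappa/h$. If $\kappa$ is small, the right side of (20) is at most $2^{-k}\|f\|$, as required.

If $\gamma>1$, take $k=\lfloor c/h\rfloor$. Then (20) gives $\|\widehat z\|_{L^2(\mathbb B(0,1))}\le h^{c_3/h}\|f\|$ for some $c_3>0$. We extrapolate to the radius $\Omega=\kappa/h$.

Let $l=\lceil A\Omega\rceil$, where $A\ge1$. As $\mathcal D$ is bounded, the Taylor polynomial of $\widehat z$ of degree $l-1$ has error at most $C(C|\xi|/l)^l\|z\|$. Applying (5) to this polynomial, with $\Sigma=\mathbb B(0,1)$, gives

$$\|\widehat z\|_{L^2(\mathbb B(0,\Omega))}\le(C\Omega)^l\,h^{c_3/h}\|f\|+(C/A)^l\|z\|.$$

Fix $A\ge eC$, and then $\kappa$ with $4A\kappa\le c_3$. For small $h$, both coefficients are at most $e^{-\Omega}$. ∎

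We now combine the two lemmas. Take $q=\lfloor\theta h^{-\gamma_*}\rfloor$, with $\theta$ so small that $q\le c/h$ and $C_\kappa^q\le\exp(c_2h^{-\gamma_*}/2)$. Let $u$ be given by Lemma 5.1.

The spectrum of $u$ lies in $\mathbb B(0,1/h)$, and $\|u\|_{L^2(\mathbf R^2)}\le e^{C/h}$. So a Taylor polynomial $p$ of $u$, of degree at most $C_2/h$ for a large constant $C_2$, satisfies $\|p-u\|\le1/4$. With $z=p-Pp$,

$$\tfrac34\le\langle p,u\rangle=\langle Pp,\Pi u\rangle+\langle z,u\rangle\le2^{-q}\|Pp\|+\exp(-c_2h^{-\gamma_*}/2)\,(3+\|Pp\|).$$

After normalization, we have for small $h$ a polynomial $p$ with

$$\deg p\le C_2/h,\qquad\|p\|=1,\qquad\|Pp-p\|\ge\exp(3c_4h^{-\gamma_*}), \tag{21}$$

where $c_4>0$ is a constant.

Let $(\pi_i)$ be an orthonormal polynomial basis of $L^2(\mathcal D)$, obtained by orthonormalizing the monomials in order of degree. Put $\epsilon=c_4C_2^{-\gamma_*}$ and

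$$g=\sum_i\zeta_i\exp\big(-\epsilon(\deg\pi_i)^{\gamma_*}\big)\pi_i,\qquad\zeta_i\text{ independent }N(0,1). \tag{22}$$

The domain is a finite union of parallelograms. By Markov's inequality on each, every derivative of $\pi_i$ is bounded by a power of $1+\deg\pi_i$, up to a constant. So $g\in C^\infty(\mathcal D)$ almost surely. If $\gamma_*=1$, Bernstein's ellipse bound gives $|\pi_i|\le C\exp(\epsilon\deg\pi_i/2)$ on a fixed complex neighborhood of $\mathcal D$. In that case $g$ is almost surely analytic there.

By (21) and Lemma 2.3,

$$\Pr\big(\|Pg-g\|\le\exp(c_4h^{-\gamma_*})\big)\le\exp(-c_4h^{-\gamma_*}).$$

If the $\triangle_j\in\mathcal T_\beta$ have strictly increasing numbers of triangles, then $|\triangle_j|\le Cj^{-1/2}$, and these probabilities are summable. Also, almost surely $g\notin V(\triangle_j)$ for all $j$. The Borel–Cantelli lemma now gives the following result.

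**Theorem 5.1** *Assume (19) and fix $\beta$. Then $\Lambda(\triangle)\ge\exp(c|\triangle|^{-\gamma_*})$ for every sufficiently fine $\triangle\in\mathcal T_\beta$. For every sequence in $\mathcal T_\beta$ with strictly increasing numbers of triangles, almost every slope (22) satisfies*

$$\|P_{\triangle_j}g-g\|\ge\exp\big(c|\triangle_j|^{-\gamma_*}\big)\qquad\text{for all large }j,$$

*and least squares breaks down. These slopes are $C^\infty$ up to the boundary. If $\gamma\ge1$, they are analytic in a neighborhood of $\mathcal D$.*

For $\gamma\le1$ the order of growth is exact. Indeed, (6) and (15) give a matching upper bound, so $\log\Lambda(\triangle)\asymp|\triangle|^{-\gamma}$.

## 6 Examples and Consequences

### 6.1 Covariance Models

Table 1 lists some common stationary models. The Matérn rate follows from Theorem 4.1, (7) and (15), for $g\in H^\nu(\mathcal D)$ with $1\le\nu\le d+1$. It has the order familiar from [1, 11].

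Table 1: Behavior of the estimator (2) in the Gaussian model.

| Covariance | Spectral behavior | Outcome |
|---|---|---|
| Matérn, including $e^{-\lvert x\rvert}$ | $(1+\lvert\xi\rvert^2)^{-s}$, $s>1$ | Stable, with risk $O(n^{-\nu/(\nu+s+1)})$ |
| $e^{-\lvert x_1\rvert-\lvert x_2\rvert}$ | $(1+\xi_1^2)^{-1}(1+\xi_2^2)^{-1}$ | Breakdown for some slope along some quasi-uniform sequence |
| $(1+\lvert x\rvert^2)^{-s}$, $s>1$ | (19) with $\gamma=1$ | Breakdown for analytic slopes along every quasi-uniform refinement sequence |
| $e^{-\lvert x\rvert^2}$ | (19) with $\gamma=2$ | Breakdown for analytic slopes along every quasi-uniform refinement sequence |

The second row is typical of separable models. If $F(\xi)=F_1(\xi_1)F_2(\xi_2)$, condition (b) of Theorem 4.1 would force $F_2$ to be bounded below by a positive constant, which contradicts integrability. So no separable covariance of the form (12) is stable. This also shows that polynomial decay of the eigenvalues, which is necessary by Theorem 3.2, is not sufficient. Outside the class (12) we do not have an explicit necessary and sufficient condition.

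### 6.2 The Role of the Penalty

The divergence concerns the unpenalized estimate of the slope. It does not conflict with the prediction bounds of [5, 10], or with the forecasting results of [8].

A penalty restores consistency for every injective $\Gamma$, by the standard argument for Tikhonov regularization [7]. Let $r\ge1$, $g\in H^{r+1}(\mathcal D)$ and $\triangle_n\in\mathcal T_\beta$. Add $n\rho_n\|v\|_{H^r}^2$ to the criterion (2), as in [10], where $\rho_n\to0$ and $n^{-1/2}+|\triangle_n|^{2r+2}=o(\rho_n)$. Comparing the minimizer $\widetilde g$ with the quasi-interpolant of $g$ gives

$$\|\widetilde g\|_{H^r}=O_P(1),\qquad\frac1n\sum_i\langle\widetilde g-g,X_i\rangle^2=o_P(1).$$

The empirical covariance converges to $\Gamma$ in norm, so $\|\widetilde g-g\|_\Gamma\to0$ in probability. Since $\omega>0$, it follows that $\|\widetilde g-g\|\to0$ in probability.

Finally, the proof of Theorem 3.1 uses only that $\Gamma$ is bounded, positive and injective. It therefore applies to $\Gamma=\mathcal A^*\mathcal A$ for any bounded injective operator $\mathcal A$ from $L^2(\mathcal D)$ to a Hilbert space. Spline least squares for the equation $\mathcal Ag=y$ can converge for all solutions, on all quasi-uniform triangulations, only if the equation is at most polynomially ill-posed.
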